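\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bbm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]

\def\estimateG{\widehat{G}}
\def\eE{{\mathbb E}}
\def\pP{{\mathbb P}}
\def\rR{{\mathbb R}}
\def\tT{{\mathbb T}}
\def\zZ{{\mathbb Z}}
\def\cB{{\cal B}}
\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\cQ{{\cal Q}}
\def\ii{{\mathrm i}}
\def\dd{\,{\mathrm d}}
\def\indicator{{\mathbbm 1}}
\DeclareMathOperator{\vol}{vol}

\def\proof{\noindent\textit{Proof:} }
\def\endproof{{\hfill $\square$ \medskip}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\title{Field Reconstruction From Unordered Noise-Free Samples With a
Nearly Uniform Distribution of Unknown Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A periodic field in $d$ dimensions is sampled, without noise, at
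independent random locations. Neither the locations nor their order is
observed. If the locations are uniform, the field cannot be recovered.
We show that recovery becomes possible after an arbitrarily small,
suitably chosen change in their density, known to the estimator.

For bounded bandlimited fields with $N$ Fourier coefficients, one fixed
density close to uniform allows every field to be reconstructed, to any
fixed mean-squared error, from $O(N^{d+1}\log^{d+3}N)$ samples. The
exponent $d+1$ is optimal among densities with fixed positive upper and
lower bounds. For fields that are not bandlimited, the smoothness
threshold for uniqueness is found. Under a second density close to
uniform, the distribution of a sample determines every $C^d$ field.
Under any density, there are two different fields with the same sample
distribution which belong to $C^s$ for all $s<d$.
\end{abstract}

\section{Introduction}
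\label{sec:intro}

Suppose that many inexpensive sensors are scattered over a region, and
that each one reports the value of a physical field but nothing about
its own position. The collected data amount to a histogram.
Kumar~\cite{kumar2013} asked whether the field can be recovered in this
situation from the statistical law of the positions. For the uniform
law on a circle the answer is no, because a shift of the field leaves
the histogram unchanged. He then showed that a one-dimensional
bandlimited field can be estimated if the left-to-right order of the
sensors is revealed.

Order is itself a form of location information, and it has no canonical
counterpart in the plane or in space. This work therefore returns to the
original question, in any dimension $d$ and with no information on the
individual sensors. The only freedom used is the choice of the
deployment density, which must stay within a prescribed tolerance
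$\eta>0$ of the uniform density. The density is known to the estimator,
and the samples are noise-free. Removing the shift symmetry does not by
itself settle the matter, since a function of $d$ variables has to be
recovered from a distribution on the line. Moreover, the guarantees
sought here are for \textit{every} field in a class, with no exceptional
fields and no residual ambiguity.

The main results are the following.
\begin{enumerate}
\item For fields bounded by one, with bandwidth $b\geq6$ and
$N=(2b+1)^d$ Fourier coefficients, $N^{d+1}$ samples are not enough.
For every density with values in $[1/L,L]$, the worst-case mean-squared
error stays above a positive constant that depends only on $d$ and $L$
(Theorem~\ref{thm:converse}).
\item This bound is attained up to logarithmic factors. One continuous
density within $\eta$ of uniform, the same for all bandwidths, permits
the reconstruction of every such field to any fixed mean-squared error
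from $O(N^{d+1}\log^{d+3}N)$ samples. For a fixed bandwidth, the
mean-squared error from $n$ samples is $O(n^{-1}\log^{d+3}n)$
(Theorem~\ref{thm:achieve}).
\item Without bandlimitedness, fewer than $d$ derivatives never suffice.
For every density there are two different fields, both in $C^s$ for all
$s<d$, whose samples have the same distribution
(Theorem~\ref{thm:rough}).
\item Exactly $d$ continuous derivatives suffice. There is a measurable
density within $\eta$ of uniform under which different $C^d$ fields
always have different sample distributions (Theorem~\ref{thm:smooth}).
\end{enumerate}
Thus, up to logarithms, the best nearly uniform deployment needs $b^2$
samples on a line and $b^6$ samples in the plane. The estimate that
achieves this is defined by a global minimization, and no claim of
computational efficiency is made.

\medskip
\noindent\textit{Prior art:} Sampling at unknown locations has been
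studied for discrete-time signals by Marziliano and
Vetterli~\cite{marziliano}, for ordered samples by
Browning~\cite{browning}, for a randomly perturbed grid by Nordio et
al.~\cite{nordio}, and for a mobile sensor by Kumar~\cite{kumar2017}.
These models, like the positive result of~\cite{kumar2013}, retain the
order or the approximate position of the samples. In unlabeled
sensing~\cite{unnikrishnan} the order is lost, but the set of
measurement functionals is known exactly.

The closest earlier work is that of Mallick and Kumar~\cite{mallick},
to whom the idea of an asymmetric deployment is due. They confine the
sensors to a known one-dimensional grid, give the grid points unequal
probabilities, and locate each observed value by how often it occurs.
This relies on exact placement on the grid and on distinct field values
at the grid points. In the present model no location is ever repeated.
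For the uniform law, the moments of a sample are the constant terms of
the powers of a Laurent polynomial. In the setting of random walks,
Larsen~\cite{larsen} showed that these constant terms determine a
generic polynomial in one variable up to symmetry, and Belmans et
al.~\cite{belmans} found further ambiguities in high dimension. In
statistics, regression with unlinked responses has been studied for
monotone~\cite{rigollet} and linear~\cite{azadkia} functions. To our
knowledge, neither the exponent $d+1$ nor the smoothness threshold was
known.

Several classical ideas are borrowed. The converse bounds a mutual
information by approximating the sample law, in the spirit of Yang and
Barron~\cite{yangbarron}. The estimate is a minimum-distance estimate as
in~\cite{devroye}. The smoothness threshold is that of Morse's theorem
on critical values~\cite{morse}, and the counterexample below the
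threshold uses nested cubes as in Whitney's example~\cite{whitney}.

\medskip
\noindent\textit{Organization:} Section~\ref{sec:setup} fixes the model
and collects the tools. The four theorems are stated and proved in
Section~\ref{sec:results}. Section~\ref{sec:conclusions} contains a
summary and the questions left open.

\section{Problem setup and classical tools}
\label{sec:setup}

The letters $c$ and $C$ denote positive constants which may change from
line to line. They never depend on the bandwidth or on the number of
samples. Logarithms are natural.

\subsection{Field model and basic properties}

A field is a real continuous function on the torus
$\tT^d=\rR^d/\zZ^d$, where $d\geq1$. Lebesgue measure is denoted by
$\vol$, and $|x-x'|$ is the Euclidean distance on the torus. For
non-integer $s$, $C^s$ is the usual H\"older class. A field has
bandwidth $b$ if
\begin{align}
g(x)=\sum_{k\in\{-b,\ldots,b\}^d}g_k\exp(2\pi\ii\,k\cdot x).
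\end{align}
Such fields form a real vector space of dimension $N=(2b+1)^d$. Let
$\cB_b$ be the set of those with $\|g\|_\infty\leq1$.

Three standard properties will be used. First, Bernstein's inequality
gives $\|\partial_i g\|_\infty\leq2\pi b\|g\|_\infty$. Second, a field
of bandwidth less than an integer $q$ has the same average over $\tT^d$
as over any translate of the grid of mesh $1/q$; this will be called
\textit{exact quadrature}. Third, the level sets of a non-constant
bandlimited field have volume zero.

\subsection{Deployment model and distortion}

The locations $U_1,\ldots,U_n$ are independent, with a common
probability density $\rho$ on $\tT^d$. The observations are
$Y_i=g(U_i)$, and their common law is denoted by $P_g$. An estimate
$\estimateG$ may depend on $Y_1^n=(Y_1,\ldots,Y_n)$, on $\rho$ and on
$b$. Its distortion is the worst-case mean-squared error
\begin{align}
D:=\sup_{g\in\cB_b}\eE\int_{\tT^d}|\estimateG(x)-g(x)|^2\dd x .
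\end{align}

\subsection{Mathematical tools}

Let $\cD_j$ be the family of closed dyadic cubes of side $2^{-j}$ in
$\tT^d$. The first fact is a covering bound of a well-known
type~\cite{yomdin}. A proof is included for the trigonometric case.

\begin{fact}
\label{fact:cells}
There is a constant $C_0=C_0(d)\geq1$ with the following property. If
$f$ is non-constant with bandwidth $b$, $y\in\rR$ and $j\geq1$, then the
cubes of $\cD_j$ that meet $\{f=y\}$ have total volume at most
$C_0b2^{-j}$.
\end{fact}

\proof Put $h=2^{-j}$ and assume $bh\leq1$, the other case being
trivial. In each cube that meets $\{f=y\}$, select a face of least
dimension $k$ that meets this set. A face belongs to at most $2^d$
cubes. A nonzero field of bandwidth $b$ in one variable has at most $2b$
zeros, so by induction on $d$ at most $2db\,h^{1-d}$ vertices are
selected.

For $k\geq1$, the faces of dimension $k$ lie in $\binom dk h^{k-d}$
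coordinate subtori. On each subtorus, the substitution
$u_i=\cot\pi x_i$, $0<x_i<1$, turns $f=y$ into a polynomial equation of
degree at most $2bk$ on $\rR^k$. By Milnor's bound~\cite{milnor}, its
solution set has at most $(4bk)^k$ connected components. The boundary of
a selected face misses $\{f=y\}$, so the relative interior of the face
contains a whole component. The number of cubes is therefore at most
$C\sum_{k=1}^d b^kh^{k-d}\leq Cbh^{1-d}$. \endproof

\begin{fact}
\label{fact:signs}
A list of $m$ linear forms on $\rR^p$ takes at most $(2m+1)^p$ different
sign patterns in $\{-,0,+\}^m$.
\end{fact}

This follows from the usual bound $\sum_{i\leq p}2^i\binom mi$ for the
number of faces of a hyperplane arrangement.

\begin{fact}
\label{fact:pz}
Let $X$ be a finite linear combination of independent uniform signs,
with $\eE X^2=\sigma^2$. Then $\pP(|X+z|\geq\sigma/2)\geq3/32$ for every
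$z\in\rR$.
\end{fact}

Indeed $\eE X^4\leq3\sigma^4$, so $\pP(|X|\geq\sigma/2)\geq3/16$ by the
Paley--Zygmund inequality, and $X$ is symmetric.

For a signed measure $\nu$ on $\rR$, define
\begin{align}
\|\nu\|_{(K)}:=\sup\sum_{i=1}^K|\nu(J_i)|,
\end{align}
where the supremum is over disjoint intervals $J_1,\ldots,J_K$, which
may be empty or single points.

\begin{fact}[{\cite[Chs.~2--4]{devroye}}]
\label{fact:vc}
If $\widehat P_n$ is the empirical law of $n$ independent samples from a
law $P$ on $\rR$, then $\eE\|\widehat P_n-P\|_{(K)}^2\leq CK/n$, where
$C$ is an absolute constant.
\end{fact}

Here the mean is $O(\sqrt{K/n})$ because unions of $K$ intervals have
Vapnik--Chervonenkis dimension $2K$, and the variance is $O(1/n)$ by the
bounded difference inequality.

\begin{fact}[Morse~\cite{morse}]
\label{fact:morse}
The critical values of a real $C^d$ function on $\tT^d$ form a set of
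Lebesgue measure zero.
\end{fact}

\section{Estimation and uniqueness with unordered samples}
\label{sec:results}

Bandlimited fields are treated first and fields of finite smoothness
afterwards. In each case the impossibility result precedes the matching
construction.

\subsection{It is impossible to estimate all bandlimited fields from
$N^{d+1}$ samples}

In the following theorem the density may be tailored to $b$ and $n$.

\begin{theorem}[Converse]
\label{thm:converse}
Let $L\geq1$, $b\geq6$ and $n\geq1$, and suppose that
$1/L\leq\rho\leq L$. Then every estimate satisfies
\begin{align}
D\geq c\exp\Big(-C\big(n/N^{d+1}\big)^{1/d}\Big),
\end{align}
where $c$ and $C$ depend only on $d$ and $L$.
\end{theorem}

\proof A random field $G\in\cB_b$ is constructed. The information needed
to estimate $G$ is then compared with the information in the samples.

\step{Step 1: the random field.} Let $M=\lfloor b/3\rfloor\geq2$, and
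let
\begin{align*}
\kappa(x)=\prod_{i=1}^d\left(\frac{\sin\pi Mx_i}{M\sin\pi x_i}\right)^2
\end{align*}
be the Fej\'er kernel, whose Fourier coefficients are
$M^{-d}\prod_i(1-|k_i|/M)_+$. Let $\Lambda$ be the grid of mesh
$1/(2M)$ through the origin, and $\Lambda_0$ its subgrid of mesh $1/M$.
Then $\kappa(0)=1$, $\kappa$ vanishes on the rest of $\Lambda_0$, and
$\sum_{v\in\Lambda}\kappa(x-v)=2^d$.

Let $\zeta_v$, $v\in\Lambda$, be independent, each being the average of
$2d$ independent Uniform$[-1,1]$ variables. With $\delta=2^{-d}/10$ and
$\phi=2\pi Mx_1+\pi/2$, define
\begin{align}
u(x)=\delta\sum_{v\in\Lambda}\zeta_v\kappa(x-v),\qquad
G(x)=\cos\phi+u(x)\sin^2\phi .
\end{align}
We have $|u|\leq1/10$, and $|\partial_1u|\leq2\pi M/10$ by Bernstein's
inequality. A calculation gives
\begin{align}
1-G^2&=\sin^2\phi\,\big[1-2u\cos\phi-u^2\sin^2\phi\big],
\label{eq:oneminus}\\
\partial_1G&=-2\pi M\sin\phi\,
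\Big[1-2u\cos\phi-\frac{\partial_1u}{2\pi M}\sin\phi\Big],
\end{align}
and both brackets lie in $[1/2,2]$. In particular $G\in\cB_b$.

The zeros of $\sin\phi$ cut the torus into $2M$ \textit{half-periods}.
Across each of them, $G$ is monotone in $x_1$ and sweeps out $[-1,1]$.
Let $p$ be the density of $P_G$, which is a random function. By the
change of variable $x_1\mapsto G$, each half-period contributes between
$c/(b\sqrt{1-y^2})$ and $C/(b\sqrt{1-y^2})$ to $p(y)$. Hence, for every
realization of $G$,
\begin{align}
c\leq p(y)\sqrt{1-y^2}\leq C\quad\mbox{for almost all }y\in(-1,1).
\label{eq:pbounds}
\end{align}

\step{Step 2: the information needed.} Let $V=(G(v))_{v\in\Lambda_0}$.
For $v\in\Lambda_0$, the value $G(v)=u(v)$ equals $\delta\zeta_v$ plus a
function of the variables indexed by $\Lambda\setminus\Lambda_0$.
Conditioning on those variables shows that the differential entropy of
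$V$ is at least $M^d$ times that of $\delta\zeta_0$.

Projecting $\estimateG$ onto the fields of bandwidth $b$ does not
increase $D$, so assume that it has bandwidth $b$. Since $9M>2b$, exact
quadrature on the grid of mesh $1/(9M)$ gives
$\eE\sum_{v\in\Lambda_0}|\estimateG(v)-G(v)|^2\leq(9M)^dD$. By the
maximum-entropy property of the Gaussian~\cite{cover}, the entropy of
$V$ given $Y_1^n$ is at most $(M^d/2)\log(2\pi e\,9^dD)$. Therefore the
mutual information satisfies
\begin{align}
I(G;Y_1^n)\geq\frac{M^d}{2}\log\frac cD. \label{eq:needed}
\end{align}

\step{Step 3: Fourier coefficients of $p$.} For $r\in\{1,1/2,1/4,\ldots\}$
and $\alpha=(r,\pm)$, define the layer
\begin{align*}
S_\alpha=\{x:\ r/2<|\sin\phi|\leq r,\ \pm\cos\phi>0\}.
\end{align*}
The layers partition the torus up to a null set, and
$\vol S_\alpha\leq r$. Write $p=\sum_\alpha p_\alpha$, where $p_\alpha$
is the contribution of $S_\alpha$. On $S_\alpha$ the field takes values
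in the interval $W_\alpha=\{y:0\leq1\mp y\leq2r^2\}$. By
(\ref{eq:oneminus}), $p_\alpha$ vanishes outside
$W'_\alpha=\{y\in W_\alpha:r^2/8\leq1-y^2\leq2r^2\}$. No point lies in
more than six of the sets $W'_\alpha$. Normalize the Fourier
coefficients of $p_\alpha$ on $W_\alpha$ as
\begin{align}
\theta_{\alpha,\ell}=r^{-1/2}\int_{S_\alpha}\rho(x)
\exp\big(\ii\pi\ell\,G(x)/r^2\big)\dd x,\qquad \ell\in\zZ,
\label{eq:theta}
\end{align}
so that $\sum_\ell|\theta_{\alpha,\ell}|^2=2r\int p_\alpha^2$. The
coefficient $\theta_{\alpha,0}$ is not random. For $\ell\neq0$ we now
bound $s_{\alpha,\ell}:=\eE|\theta_{\alpha,\ell}|^2$.

Let $\vec\kappa(x)=(\kappa(x-v))_{v\in\Lambda}$. By exact quadrature,
its Euclidean norm does not depend on $x$, and it is at least
$\kappa(0)=1$. The Fourier coefficients of $\kappa$ are at least
$(2M)^{-d}$ when all $|k_i|\leq R:=\lfloor M/2\rfloor$. Exact quadrature
and Parseval's theorem then give
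\begin{align*}
\|\vec\kappa(x)-\vec\kappa(x')\|^2
\geq c\Big(1-\prod_{i=1}^d\mathsf D(x_i-x_i')\Big)
\geq c\min(1,b^2|x-x'|^2).
\end{align*}
Here $\mathsf D(z)=(2R+1)^{-1}\sum_{|k|\leq R}\cos2\pi kz$ is the
Dirichlet kernel. The last step holds because
$0\leq\mathsf D(z)\leq1-cR^2z^2$ for $|z|\leq1/(2R+1)$, and
$|\mathsf D(z)|\leq1/2$ elsewhere on the circle.

Put $a(x)=\sin^2\phi$. For $x,x'\in S_\alpha$ we have
$a(x)a(x')\geq r^4/16$. Since the two vectors $\vec\kappa(x)$ and
$\vec\kappa(x')$ have equal norms,
\begin{align}
T(x,x')&:=r^{-4}\|a(x)\vec\kappa(x)-a(x')\vec\kappa(x')\|^2\nonumber\\
&=r^{-4}\Big[(a(x)-a(x'))^2\|\vec\kappa(x)\|^2
+a(x)a(x')\|\vec\kappa(x)-\vec\kappa(x')\|^2\Big]\nonumber\\
&\geq r^{-4}(a(x)-a(x'))^2+c\min(1,b^2|x-x'|^2). \label{eq:T}
\end{align}
The inequality $(\sin t/t)^2\leq(1+t^2/3)^{-1}$ implies
$|\eE e^{\ii t\zeta_v}|\leq(1+ct^2)^{-d}$. Expand the square of
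(\ref{eq:theta}), and use independence together with
$\prod_v(1+t_v)\geq1+\sum_vt_v$ for $t_v\geq0$. This yields
\begin{align}
s_{\alpha,\ell}\leq\frac{L^2}{r}\iint_{S_\alpha\times S_\alpha}
\big(1+c\ell^2T(x,x')\big)^{-d}\dd x\dd x'. \label{eq:double}
\end{align}
By (\ref{eq:T}), the pairs with $|x-x'|>1/b$ contribute at most
$Cr|\ell|^{-2d}$.

For the other pairs, fix $x$. If $r=1$, substitute $z=b(x'-x)$. If
$r\leq1/2$, the ball $|x'-x|\leq1/b$ meets a bounded number of the slabs
that make up $S_\alpha$. On each slab $a$ is monotone in $x_1$, with
$|\partial_1a|\geq cbr$, and we substitute
\begin{align*}
z=\big(r^{-2}(a(x')-a(x)),\ b(x_2'-x_2),\ \ldots,\ b(x_d'-x_d)\big).
\end{align*}
In both cases $T\geq c|z|^2$ and $\dd x'\leq Crb^{-d}\dd z$. As
$\int_{\rR^d}(1+c\ell^2|z|^2)^{-d}\dd z=C|\ell|^{-d}$, we obtain
\begin{align}
s_{\alpha,\ell}\leq Cr\big(N^{-1}|\ell|^{-d}+|\ell|^{-2d}\big).
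\label{eq:decay}
\end{align}

For $d=1$ this bound is not summable, and a variant is needed. Split
$\theta_{\alpha,\ell}=\sum_k\theta^{(k)}_{\alpha,\ell}$ according to the
$2M$ half-periods. Two half-periods that are neither equal nor adjacent
are more than $1/b$ apart. As in (\ref{eq:double}), all such pairs
together contribute at most $Cr\ell^{-2}$ to $s_{\alpha,\ell}$. The
remaining pairs contribute at most
$s'_{\alpha,\ell}:=3\sum_k\eE|\theta^{(k)}_{\alpha,\ell}|^2$. By Step~1,
one half-period contributes at most $C/(br)$ to $p_\alpha$, on an
interval of length $2r^2$. Parseval's theorem gives
$\sum_\ell|\theta^{(k)}_{\alpha,\ell}|^2\leq Cr/b^2$. Thus, for $d=1$,
\begin{align}
s_{\alpha,\ell}\leq s'_{\alpha,\ell}+Cr\ell^{-2},\qquad
\sum_{\ell\neq0}s'_{\alpha,\ell}\leq Cr/N. \label{eq:decayone}
\end{align}

For $q>1$ and $B>0$, comparison with an integral gives
$\sum_{\ell\geq1}\log(1+B\ell^{-q})\leq C_qB^{1/q}$. Also, $\log(1+t)$
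is subadditive and at most $t$. Apply these facts to (\ref{eq:decay})
when $d\geq2$ and to (\ref{eq:decayone}) when $d=1$, and sum the
geometric series in $r$. The result is
\begin{align}
H:=\sum_\alpha\sum_{\ell\neq0}\log(1+ns_{\alpha,\ell})
\leq C\big((n/N)^{1/d}+n^{1/(2d)}\big)
\leq C\big(N+(n/N)^{1/d}\big). \label{eq:H}
\end{align}
For the last step, note that $n^{1/(2d)}\leq n^{1/(d+1)}$, which is a
weighted geometric mean of $N$ and $(n/N)^{1/d}$.

\step{Step 4: the information available.} Let ${\cal I}$ be the finite
set of pairs $(\alpha,\ell)$ with $\ell\neq0$ and
$ns_{\alpha,\ell}\geq1$. Let $Z$ consist of the coefficients
$\theta_{\alpha,\ell}$, $(\alpha,\ell)\in{\cal I}$, each perturbed by
circular complex Gaussian noise of variance $1/n$. The noise terms are
independent of each other and of $(G,Y_1^n)$. The capacity formula for
Gaussian channels~\cite{cover} gives $I(G;Z)\leq H$.

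Define $\tilde\theta_{\alpha,\ell}$ to be $Z_{\alpha,\ell}$ on
${\cal I}$, to be $\theta_{\alpha,0}$ for $\ell=0$, and to be zero
otherwise. Let $\tilde p_\alpha$ be the function on $W_\alpha$ with
these coefficients, multiplied by the indicator of $W'_\alpha$. Then
$\tilde p=\sum_\alpha\tilde p_\alpha$ is a function of $Z$. Use the
Hilbert norm $\|f\|_*^2=\int_{-1}^1|f(y)|^2\sqrt{1-y^2}\dd y$. The
weight is at most $\sqrt2\,r$ on $W'_\alpha$, and these sets have
bounded overlap. Hence
\begin{align*}
n\,\eE\|p-\tilde p\|_*^2
\leq Cn\sum_{\alpha,\ell}\eE|\theta_{\alpha,\ell}-
\tilde\theta_{\alpha,\ell}|^2
=C\sum_\alpha\sum_{\ell\neq0}\min(1,ns_{\alpha,\ell})\leq CH.
\end{align*}
The conditional mean $\bar p=\eE[p\,|\,Z]$ is a probability density that
satisfies (\ref{eq:pbounds}), and
$\eE\|p-\bar p\|_*^2\leq\eE\|p-\tilde p\|_*^2$. Compare the law of the
samples with the product of $n$ copies of $\bar p$, and bound the
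Kullback--Leibler divergence by the chi-squared divergence:
\begin{align*}
I(G;Y_1^n\,|\,Z)\leq n\,\eE\int p\log\frac p{\bar p}
\leq n\,\eE\int\frac{(p-\bar p)^2}{\bar p}
\leq Cn\,\eE\|p-\bar p\|_*^2\leq CH.
\end{align*}
So $I(G;Y_1^n)\leq I(G;Z)+I(G;Y_1^n\,|\,Z)\leq CH$. Since $M^d\geq cN$,
(\ref{eq:needed}) and (\ref{eq:H}) give
$\log(c/D)\leq C+C(n/N^{d+1})^{1/d}$, which is the assertion.
\endproof

\subsection{Estimation of all bandlimited fields from nearly $N^{d+1}$
samples}

The density is obtained by writing a faint random pattern on the torus
at every dyadic scale. Fix $0<\eta<1$. Let
$\psi(x)=\prod_i\sin^2\pi x_i$ and $a_j=\eta j^{-3/2}/9$, and attach
independent uniform signs $\xi_Q$ to the dyadic cubes. Define
\begin{align}
w(x)=1+\sum_{j\geq1}a_j\sum_{Q\in\cD_j}\xi_Q\,\indicator(x\in Q)\,
\psi(2^jx),\qquad \rho=\frac w{\int w}. \label{eq:density}
\end{align}
Since $\sum_ja_j\leq\eta/3$, the density $\rho$ is continuous and
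$|\rho-1|\leq\eta$. The signs are drawn once and then kept fixed.

\begin{theorem}[Achievability]
\label{thm:achieve}
With probability at least $0.99$ over the signs, the density
(\ref{eq:density}) has the following property. For all $b\geq1$ and
$n\geq3$ there is an estimate $\estimateG$ such that
\begin{align}
D&\leq C\left(\frac{N^{d+1}\log^{d+3}n}{n}\right)^{1/(d+1)},
\label{eq:upperone}\\
\sup_{g\in\cB_b}\eE\|\estimateG-g\|_\infty^2
&\leq C\,\frac{N^{2d+2}\log^{d+3}n}{n}, \label{eq:uppertwo}
\end{align}
where $C$ depends only on $d$ and $\eta$.
\end{theorem}

By (\ref{eq:upperone}), any fixed distortion is reached with
$O(N^{d+1}\log^{d+3}N)$ samples. By Theorem~\ref{thm:converse}, a
sufficiently small fixed distortion requires more than $N^{d+1}$.

The intuition behind the exponent is as follows. To determine $N$
unknowns, the histogram must be read in about $N$ bins. A bin
corresponds to a region of thickness about $1/(bN)$, so the pattern is
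used at that scale. It has about $N^{d+1}$ cells there, and its effect
on the bins exceeds the sampling fluctuations once each cell receives
about one sample. The next lemma makes the effect precise, for all pairs
of fields at once.

\begin{lemma}[Stability]
\label{lem:stable}
There are constants $C_1\geq1$ and $c_1>0$, depending only on $d$ and
$\eta$, such that the following holds with probability at least $0.99$.
For all $b\geq1$ and $n\geq3$ with $K:=\lceil C_1N\log n\rceil\leq n$,
all $\epsilon,t\in[1/n,1]$, and all $f,g\in\cB_b$ with
$\vol\{g-f>t\}\geq\epsilon$,
\begin{align}
\|P_f-P_g\|_{(K)}\geq
\frac{c_1\,t\,\epsilon^{(d+1)/2}}{\sqrt{NK^{d-1}\log^3n}}.
\label{eq:stable}
\end{align}
\end{lemma}

\proof If one of the fields is constant, its law is a point mass to
which the other law gives no weight, and the left side is at least one.
So assume that both are non-constant. After a change of $c_1$, it
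suffices to treat $\epsilon$ and $t$ that are powers of two in
$[1/(2n),1]$. Fix $b,n,\epsilon,t$, and call a pair of non-constant
fields in $\cB_b$ \textit{admissible} if $\vol\{g-f>t\}\geq\epsilon$.
Until the last paragraph of the proof only $N\leq K\leq n$ is used, so
the constants do not depend on $C_1$.

For a pair $(f,g)$ and thresholds $y_1<\cdots<y_R$ with $R\leq K$, put
$y_0=-\infty$ and
\begin{align*}
F(y)=\int w\,\big[\indicator(f\leq y)-\indicator(g\leq y)\big]\dd x,
\qquad S=\sum_{i=1}^R|F(y_i)-F(y_{i-1})|.
\end{align*}
Since $w\leq2$, we have $\|P_f-P_g\|_{(K)}\geq S/2$.

\step{Step 1: one admissible pair.} Let $E=\{g-f>t\}$. Choose
$-2=z_0<z_1<\cdots<z_K=2$ so that the sets
$E_i=E\cap\{z_{i-1}<f<z_i\}$ all have volume $(\vol E)/K$. Let
$h=2^{-j}$ be the largest power of two with $C_0bKh\leq\epsilon/2$. Then
$1\leq j\leq C\log n$ and $h^d\geq c\epsilon^d/(NK^d)$.

By Fact~\ref{fact:cells}, the cubes of $\cD_j$ that meet $\{g-f=t\}$ or
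one of the sets $\{f=z_i\}$, $0<i<K$, have total volume at most
$\epsilon/2$. (The first set is empty if $g-f$ is constant.) Any other
cube that meets $E$ lies in a single $E_i$. Let $\cQ_i$ be the family of
cubes of $\cD_j$ contained in $E_i$, and let $v_i$ be their total
volume. Then $\sum_iv_i\geq(\vol E)/2$ and $v_i\leq(\vol E)/K$. Hence at
least $K/4$ indices satisfy $v_i\geq\epsilon/(4K)$.

Consider such an index $i$. The interval $(z_{i-1},z_i]$ is covered by
at most $5/t$ intervals $(y-t,y]$ with $y\in(z_{i-1},z_i]$. On $E$, the
condition $y-t<f\leq y$ implies $f\leq y<g$. As $\psi$ has mean
$2^{-d}$, there is therefore a $y_i\in(z_{i-1},z_i]$ for which the
numbers
\begin{align*}
\beta_Q=\int_Q\psi(2^jx)\,\indicator(f\leq y_i<g)\dd x,
\qquad Q\in\cQ_i,
\end{align*}
have sum at least $2^{-d}v_it/5$. There are $v_ih^{-d}$ of them, so the
Cauchy--Schwarz inequality gives
\begin{align}
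\sum_{Q\in\cQ_i}\beta_Q^2\geq c\,t^2\epsilon h^d/K. \label{eq:variance}
\end{align}
Keep only these indices and renumber them $1,\ldots,R$, where
$R\geq K/4$. None of these choices depends on the signs.

On a cube of $\cQ_k$ we have $g>f>y_i$ for all $i<k$. The sign of such a
cube therefore has no effect on $F(y_i)$ for $i<k$. It follows that
\begin{align*}
F(y_i)-F(y_{i-1})=a_j\sum_{Q\in\cQ_i}\beta_Q\xi_Q+X_i,
\end{align*}
where $X_i$ does not involve the signs of $\cQ_i,\ldots,\cQ_R$. Reveal
first all signs outside $\cQ_1,\ldots,\cQ_R$, including those at other
scales, and then these families in order. By Fact~\ref{fact:pz} and
(\ref{eq:variance}), each increment has absolute value at least
$ca_jt\sqrt{\epsilon h^d/K}$ with conditional probability at least
$3/32$. By the Azuma--Hoeffding inequality this happens at least $3R/64$
times, except with probability $\exp(-2R(3/64)^2)\leq e^{-K/1000}$.
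Using the bounds on $j$ and $h$, we conclude that
\begin{align}
\pP(S<\tau)\leq e^{-K/1000},\qquad\mbox{where }
\tau:=\frac{c\,t\,\epsilon^{(d+1)/2}}{\sqrt{NK^{d-1}\log^3n}}\leq1.
\label{eq:onepair}
\end{align}

\step{Step 2: all admissible pairs.} A field may be extremely flat on a
large set, so closeness in norm does not control $S$. Pairs are instead
classified by the ordering of their values. Let $\gamma$ be the largest
power of two with $32C_0bK\gamma\leq\tau$, and let $\Gamma$ be the
dyadic grid of mesh $\gamma$. It has at most $n^C$ points. Call two
pairs equivalent if the numbers $f(x),g(x)$, $x\in\Gamma$, taken
together, are ordered in the same way, including ties. The class of a
pair is determined by the signs of at most $2|\Gamma|^2$ linear forms on
$\rR^{2N}$. By Fact~\ref{fact:signs} there are at most $n^{C_2N}$
classes, where $C_2=C_2(d,\eta)$.

From each class that contains an admissible pair, select one such pair
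$(f^0,g^0)$, with the thresholds $y_i^0$ of Step~1. Suppose that each
selected pair has $S\geq\tau$. Let $(f,g)$ be any admissible pair, and
let $(f^0,g^0)$ be the pair selected from its class. There is an
increasing bijection $\Theta$ of $\rR$ with $f=\Theta\circ f^0$ and
$g=\Theta\circ g^0$ on $\Gamma$. Use the thresholds $y_i=\Theta(y_i^0)$
for $(f,g)$.

The sets $\{f\leq y_i\}$ and $\{f^0\leq y_i^0\}$ agree on $\Gamma$.
Hence they agree on every dyadic cube of side $\gamma$ that meets
neither $\{f=y_i\}$ nor $\{f^0=y_i^0\}$. By Fact~\ref{fact:cells}, their
symmetric difference has volume at most $2C_0b\gamma$. The same holds
for $g$ and $g^0$. On passing from $(f^0,g^0)$ to $(f,g)$, each $F(y_i)$
thus changes by at most $8C_0b\gamma$, and $S$ changes by at most
$16C_0bK\gamma\leq\tau/2$. Consequently $\|P_f-P_g\|_{(K)}\geq\tau/4$.

Now take $C_1=1000(C_2+10)$. By (\ref{eq:onepair}), the probability that
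some selected pair has $S<\tau$ is at most
$n^{C_2N}e^{-K/1000}\leq n^{-10}$. For each $n$ there are at most $n^3$
triples $(b,\epsilon,t)$, and $\sum_{n\geq3}n^{-7}<0.01$.
\endproof

\noindent\textit{Proof of Theorem~\ref{thm:achieve}:} Fix signs for
which Lemma~\ref{lem:stable} holds, and let $K$ be as in the lemma. If
$K>n$, both right-hand sides in the theorem are at least a constant
multiple of $C$, and $\estimateG=0$ will do. Assume $K\leq n$.

If all the samples are equal, let $\estimateG$ be that constant. This
recovers a constant field exactly, and has probability zero for any
other field. Otherwise, let $\estimateG$ be the first member $f$ of a
fixed dense sequence in $\cB_b$ for which $\|P_f-\widehat P_n\|_{(K)}$
is within $1/n$ of its infimum over the sequence.

Let $g$ be non-constant. Its law has no atoms, so
$\|P_f-P_g\|_{(K)}\to0$ as $f\to g$ uniformly. The infimum is therefore
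at most $\|P_g-\widehat P_n\|_{(K)}$, and
$\|P_{\estimateG}-P_g\|_{(K)}\leq2\|\widehat P_n-P_g\|_{(K)}+1/n$.
Define
\begin{align*}
\Delta=c_1^{-1}\sqrt{NK^{d-1}\log^3n}\;\|P_{\estimateG}-P_g\|_{(K)}.
\end{align*}
By Fact~\ref{fact:vc},
\begin{align}
\eE\Delta^2\leq C\,\frac{NK^d\log^3n}n
\leq C\,\frac{N^{d+1}\log^{d+3}n}n. \label{eq:Delta}
\end{align}
Let $e=\estimateG-g$. The lemma, applied to the two fields in both
orders, gives
\begin{align*}
\vol\{|e|>t\}\leq2/n+2(\Delta/t)^{2/(d+1)},\qquad 1/n\leq t\leq1.
\end{align*}
Since $|e|\leq2$,
\begin{align*}
\|e\|_2^2\leq8\int_0^1t\,\vol\{|e|>t\}\dd t
\leq C\big(1/n+\Delta^{2/(d+1)}\big).
\end{align*}
Jensen's inequality and (\ref{eq:Delta}) now give (\ref{eq:upperone}).

Next let $t=\|e\|_\infty/2$. If $t>0$, Bernstein's inequality shows that
$e$ or $-e$ exceeds $t$ on a cube of volume $\epsilon=c/N$. If
$\epsilon<1/n$, then (\ref{eq:uppertwo}) is trivial. Otherwise the lemma
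gives $t\leq\max(1/n,\,CN^{(d+1)/2}\Delta)$, and (\ref{eq:uppertwo})
follows from (\ref{eq:Delta}). \endproof

\subsection{It is impossible to infer all fields with fewer than $d$
derivatives}

Bandlimitedness is now dropped, and the question is whether $P_g$
determines $g$. Below $d$ derivatives it does not, whatever the density.
The two fields can even be prescribed at will on a set that holds almost
half of the sensors.

\begin{theorem}[Non-uniqueness below $C^d$]
\label{thm:rough}
Let $\rho$ be any probability density on $\tT^d$, let $B$ be a closed
set with $\int_B\rho<1/2$, and let $f_0,g_0\in C^\infty(\tT^d)$. There
are fields $f$ and $g$, belonging to $C^s$ for every $s<d$, such that
$f=f_0$ and $g=g_0$ on $B$, and $P_f=P_g$.
\end{theorem}

\proof The two laws are matched on finer and finer intervals by raising
the fields on small cubes. Constants in this proof may depend on the
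data of the theorem, but not on the stage $k$ of the construction.

Let $\mu$ be the measure with density $\rho$. After a common affine
change of the values and multiplication by a smooth cutoff, we may
assume that $f_0$ and $g_0$ take values in $[0,1)$ and vanish outside a
closed set $B'\supset B$ with $\mu(B')<1/2$. Choose $L$ so large that
\begin{align*}
\sigma:=\int_{\tT^d\setminus B'}\min(\rho,L)\dd x-\frac12>0.
\end{align*}

\step{Step 1: nested cubes.} Let $\lambda>0$ be small. For $k\geq1$, let
$j_k$ be the least integer with $2^{-dj_k}\leq\lambda2^{-k}k^{-2}$. Put
$\cC_1=\cD_{j_1}$. For $Q\in\cC_k$, let the \textit{core} $Q^*$ be the
closed concentric cube whose side is smaller by the factor
$1-\lambda/k^2$. Obtain $\cC_{k+1}$ by cutting every core into
$2^{d(j_{k+1}-j_k)}$ congruent cubes. The side $h_k$ of the cubes of
$\cC_k$ satisfies $c2^{-k}k^{-2}\leq h_k^d\leq\lambda2^{-k}k^{-2}$.

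The set $S$ of points that are covered by $\cC_k$ for every $k$ has
volume at least $1-2d\lambda$. Let $\nu$ be the measure with density
$\min(\rho,L)$ on $S$ and zero elsewhere. For $Q\in\cC_k$,
\begin{align}
\nu(Q)=\nu(Q^*)\leq\mu(Q^*),\qquad \nu(Q)\leq L\lambda2^{-k}k^{-2}.
\label{eq:nu}
\end{align}
Let $R_0$ be the union of the cubes of $\cC_1$ that miss $B'$. As
$\lambda\to0$, $\nu(R_0)\to1/2+\sigma$. Fix $\lambda$ so that
$2\nu(R_0)-1\geq\sigma$ and $8L\lambda<\sigma$.

For $Q\in\cC_k$ and $t\in[0,1]$ there is a smooth function
$\chi_{Q,t}$ with values in $[0,1]$, supported in the interior of $Q$,
such that
\begin{align}
\mu\{\chi_{Q,t}=1\}=t\,\mu(Q^*),\qquad
\|\chi_{Q,t}\|_{C^i}\leq C(k^2/h_k)^i\quad(i=0,\ldots,d).
\label{eq:bump}
\end{align}
For $t=0$ take the zero function. For $t=1$ take a product of
one-dimensional plateau functions that equals one precisely on $Q^*$.
For $0<t<1$ do the same with the part of $Q^*$ on one side of a
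hyperplane $x_1=\mbox{const}$. A hyperplane giving the required mass
exists because $\mu$ has a density.

\step{Step 2: the induction hypothesis.} We construct smooth fields
$f_k,g_k$ with values in $[0,1)$ such that, for every dyadic interval
$I=[a,a+2^{-k})\subset[0,1)$:
\begin{itemize}
\item[(i)] $\mu\{f_k\in I\}=\mu\{g_k\in I\}=:m_I$;
\item[(ii)] there are unions $R_I$ and $R'_I$ of cubes of $\cC_{k+1}$,
contained in $R_0$, with $f_k=a$ on $R_I$ and $g_k=a$ on $R'_I$, whose
\textit{surplus} satisfies
\begin{align*}
\Sigma_I:=\nu(R_I)+\nu(R'_I)-m_I
\geq2^{-k}\Big(\sigma-4L\lambda\sum_{i=1}^ki^{-2}\Big)>0.
\end{align*}
\end{itemize}
For $k=0$ this holds with $R_I=R'_I=R_0$.

\step{Step 3: the induction step.} Let $I$ be an interval of stage
$k-1$, with lower half $I_0$ and upper half $I_1$. Drop the subscript
$I$. On each cube $Q\in\cC_k$ of $R$, set
$f_k=f_{k-1}+2^{-k}\chi_{Q,t_Q}$. On each cube $Q\in\cC_k$ of $R'$, set
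$g_k=g_{k-1}+2^{-k}\chi_{Q,t'_Q}$. The modified values stay in $I$, so
different intervals do not interact. They enter $I_1$ precisely where
the added function $\chi$ equals one. It remains to choose the numbers
$t_Q$ and $t'_Q$.

Let $X=\sum_{Q\subset R}\mu(Q^*)$ be the mass that can be moved. Let
$A_1=\mu\{f_{k-1}\in I_1\}$ and $A_0=m-X-A_1\geq0$. Define $X'$, $A_0'$
and $A_1'$ in the same way for $g_{k-1}$. By (\ref{eq:nu}) and (ii),
$X+X'>m$. Hence $X,X'>0$ and $A_0+A_1+A_0'+A_1'<m$, so the range
\begin{align*}
\max(A_1,A_1')\leq T\leq m-\max(A_0,A_0')
\end{align*}
is not empty. For $T$ in this range, $t=(T-A_1)/X$ and $t'=(T-A_1')/X'$
lie in $[0,1]$. Moving these fractions would give $I_1$ the mass $T$
under both laws. Consider
\begin{align*}
\Sigma_1(T)=t\nu(R)+t'\nu(R')-T,\qquad
\Sigma_0(T)=(1-t)\nu(R)+(1-t')\nu(R')-(m-T),
\end{align*}
whose sum is $\Sigma$. Each of $t\nu(R)$ and $t'\nu(R')$ is at most $T$,
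and one of them vanishes at the left end of the range. So
$\Sigma_1\leq0$ there. In the same way $\Sigma_0\leq0$ at the right end.
By continuity there is a $T$ with $\Sigma_0=\Sigma_1=\Sigma/2$.

For this $T$, take $(t_Q)$ to be an extreme point of the non-empty
polytope
\begin{align*}
0\leq t_Q\leq1,\qquad\sum_{Q\subset R}t_Q\,\mu(Q^*)=tX,\qquad
\sum_{Q\subset R}t_Q\,\nu(Q)=t\nu(R).
\end{align*}
At most two of its coordinates differ from both $0$ and $1$. Choose
$(t'_Q)$ likewise. Then (i) holds for $I_0$ and $I_1$. For $i=0,1$, let
$R_{I_i}$ be the union of the cores with $t_Q=i$, and let $R'_{I_i}$ be
the union of the cores with $t'_Q=i$. At most four cubes are left out.
By (\ref{eq:nu}), each half has surplus at least
$\Sigma/2-4L\lambda2^{-k}k^{-2}$, which gives (ii).

\step{Step 4: the limit.} The functions added to a field at stage $k$
have disjoint supports. By (\ref{eq:bump}) and interpolation between
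integer orders, for $0\leq s<d$,
\begin{align*}
\|f_k-f_{k-1}\|_{C^s}\leq C2^{-k}(k^2/h_k)^s
\leq Ck^{2d+2}\,2^{-k(1-s/d)}.
\end{align*}
The same holds for $g_k$. The bound is summable, so $f_k\to f$ and
$g_k\to g$ in every $C^s$ with $s<d$. No change was made on $B$. By (i),
the laws $P_{f_k}$ and $P_{g_k}$ can be coupled to within $2^{-k}$.
Therefore $P_f=P_g$. \endproof

\subsection{Unique determination of all fields with $d$ derivatives}

For a $C^d$ field, almost every value is regular. Near a regular value,
a smooth deployment density produces a smooth histogram. A very small
bump of the density at a point $x$ then leaves a visible mark at the
value $g(x)$. The construction places such bumps on a dense set.

\begin{theorem}[Uniqueness in $C^d$]
\label{thm:smooth}
For every $0<\eta<1$ there is a measurable probability density $\rho$ on
$\tT^d$, with $|\rho-1|\leq\eta$, such that any two fields
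$f,g\in C^d(\tT^d)$ with $P_f=P_g$ are equal.
\end{theorem}

\proof Let $(x_k)_{k\geq1}$ be a dense sequence of points of $\tT^d$.
Let $\chi$ be a nonzero smooth function supported in the unit ball of
$\rR^d$, with $0\leq\chi\leq\eta/6$. Starting from $w_0=1$ and
$\delta_0=1/4$, define
\begin{align*}
w_k(x)=w_{k-1}(x)\pm\chi\big((x-x_k)/\delta_k\big),
\end{align*}
with the plus sign if and only if $w_{k-1}(x_k)\leq1$. The radius
$\delta_k>0$ is taken so small that $w_{k-1}$ varies by at most $\eta/6$
on the ball of radius $\delta_k$ about $x_k$, and
\begin{align}
\delta_k\leq\delta_{k-1}/k,\qquad
\delta_k\|w_{k-1}\|_{C^d}\leq1/k. \label{eq:radii}
\end{align}
By induction $|w_k-1|\leq\eta/3$. The functions $w_k$ converge in $L^1$
to a function $w$, and
\begin{align}
\|w-w_k\|_1\leq C\sum_{i>k}\delta_i^d=o(\delta_k^d). \label{eq:tail}
\end{align}
Set $\rho=w/\int w$, so that $|\rho-1|\leq\eta$. Suppose that
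$f,g\in C^d$ satisfy $P_f=P_g$ and $f\neq g$. Constants below may depend
on $f$ and $g$, but not on $k$.

\step{Step 1: a common regular value.} Let $\Omega$ be a connected
component of the open set $\{f\neq g\}$. If both fields were constant on
$\Omega$, then $\Omega$ would also be closed, and so equal to $\tT^d$.
The fields would be different constants, contrary to $P_f=P_g$. We may
therefore assume that $f(\Omega)$ contains an interval. By
Fact~\ref{fact:morse} there is an $x_*\in\Omega$ such that $y_*=f(x_*)$
is a critical value of neither field. From now on, $k\to\infty$ along a
subsequence with $x_k\to x_*$.

Choose $\varphi\in C_c^\infty(\rR)$ such that $\varphi(y)=1$ for
$|y|\leq\|\nabla f\|_\infty$ and $\int y^i\varphi(y)\dd y=0$ for
$0\leq i<d$. The moment conditions can be met by a correction supported
outside that interval. Put
$\varphi_k(y)=\varphi((y-f(x_k))/\delta_k)$.

\step{Step 2: the earlier bumps are negligible.} We claim that
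\begin{align}
\int\varphi_k(f)\,w_{k-1}\dd x=o(\delta_k^d),\qquad
\int\varphi_k(g)\,w_{k-1}\dd x=o(\delta_k^d). \label{eq:earlier}
\end{align}
Cover the compact set $\{f=y_*\}$ by finitely many $C^d$ charts
$x=\Phi(z,y)$, $z\in\rR^{d-1}$, in which $f(\Phi(z,y))=y$. Use a smooth
partition of unity. In a fixed neighborhood of $y_*$, the image of the
measure $w_{k-1}\dd x$ under $f$ then has a density $q_k$, which is a
finite sum of terms
\begin{align*}
\int w_{k-1}(\Phi(z,y))\,J(z,y)\dd z .
\end{align*}
Here $J$ is compactly supported, of class $C^{d-1}$, and independent of
$k$. (There is no integration when $d=1$.)

Differentiate the integrand $d-1$ times in $y$. One term is
$(w_{k-1}\circ\Phi)\,\partial_y^{d-1}J$. Its first factor is bounded by
$2$ and has Lipschitz constant at most $C\|w_{k-1}\|_{C^1}$, while its
second factor is uniformly continuous. Each remaining term has a
$y$-derivative bounded by $C\|w_{k-1}\|_{C^d}$. Hence
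\begin{align*}
|q_k^{(d-1)}(y)-q_k^{(d-1)}(y')|
\leq\omega(|y-y'|)+C\|w_{k-1}\|_{C^d}\,|y-y'|,
\end{align*}
where $\omega(t)\to0$ as $t\to0$ and $\omega$ is independent of $k$. By
(\ref{eq:radii}) and Taylor's theorem, $q_k$ differs on the support of
$\varphi_k$ by $o(\delta_k^{d-1})$ from a polynomial of degree less than
$d$. That polynomial integrates to zero against $\varphi_k$, and
$\|\varphi_k\|_1=C\delta_k$. This proves the first half of
(\ref{eq:earlier}). The second half is proved in the same way, since
$y_*$ is not a critical value of $g$.

\step{Step 3: the $k$-th bump is visible.} On the ball of radius
$\delta_k$ about $x_k$ we have $\varphi_k(f)=1$. For large $k$ we also
have $\varphi_k(g)=0$ there, because $g(x_*)\neq f(x_*)$. Write
$w=w_{k-1}+(w_k-w_{k-1})+(w-w_k)$, and apply (\ref{eq:earlier}) and
(\ref{eq:tail}) to the first and last parts. This gives
\begin{align*}
\int\big[\varphi_k(f)-\varphi_k(g)\big]\,w\dd x
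=\pm\,\delta_k^d\int\chi+o(\delta_k^d).
\end{align*}
The right side is nonzero for large $k$, whereas the left side vanishes
because $P_f=P_g$. This is a contradiction. \endproof

Theorem~\ref{thm:smooth} also yields consistent estimates. A closed ball
of $C^s$, with $s>d$ not an integer, is compact in the uniform norm. On
this ball the map $g\mapsto P_g$ is injective and continuous in the
L\'evy metric, so its inverse is continuous. For $g$ in the ball, a
field of the ball whose law is closest to $\widehat P_n$ therefore
converges to $g$ uniformly, almost surely.

For $d=1$ the density in Theorem~\ref{thm:smooth} cannot be continuous.
The distribution function of a positive continuous density is a $C^1$
change of variable that makes the locations uniform, and the shift
ambiguity of~\cite{kumar2013} then returns.

\section{Conclusions}
\label{sec:conclusions}

Noise-free samples with no location or order information were shown to
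determine a field, provided that the deployment density is a suitable
known perturbation of the uniform one and the field is smooth enough.
For bounded bandlimited fields with $N$ coefficients in $d$ dimensions,
the number of samples needed for a small fixed worst-case distortion is
$N^{d+1}$ up to logarithmic factors, when the density is optimized
between fixed positive bounds on either side of the uniform density. For
general fields, a suitable density gives uniqueness in $C^d$, and no
density gives uniqueness in $C^s$ for $s<d$.

The logarithmic gap between Theorems~\ref{thm:converse}
and~\ref{thm:achieve} remains open, as does the best decay of the
distortion beyond $N^{d+1}$ samples. Efficient algorithms, convergence
rates for $C^s$ fields with $s>d$, and the effect of measurement noise
were not addressed.

\end{document}
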